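# Proving the Subspace Rank Criterion for Joint Sparse Recovery using a Basis Extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multiple measurement vector (MMV) problem, a matrix with $k$ nonzero rows is to be recovered from linear measurements of rank $r$. Ye, Kim and Bresler showed that, if any $2k-r+1$ columns of the sensing matrix are independent, then the true support is the only set of at least $k$ columns whose projection onto the noise subspace has minimum rank. Their proof characterizes the case of equality in a dimension bound, constructs a competing solution, and excludes it one row at a time. We give a shorter proof under the same hypotheses. It extends the columns of the signal matrix by $k-r+1$ unit vectors and counts the nonzero rows of the result. Competing index sets of all sizes are handled together, and no uniqueness theorem is used. The classical $l_0$ uniqueness bound follows as a corollary, as does the convergence of the global minimizers of the Schatten-$p$ subspace penalty as $p\to0$.

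**Index Terms.** Joint sparse recovery, multiple measurement vectors, noise subspace, rank criterion, basis extension.

## I. Introduction

Joint sparse recovery seeks several unknown vectors with a common support from their images under one sensing matrix. For $A\in\mathbb R^{m\times n}$ and noiseless data $Y=AX$, the problem is

$$
\min_Z\ \|Z\|_0\quad\text{subject to}\quad AZ=Y, \tag{1}
$$

where $\|Z\|_0$ counts the nonzero rows of $Z$. Write $k=\|X\|_0$ and $r=\operatorname{rank}(Y)$.

The basic identifiability result goes back to Wax and Ziskind [2] in array processing, and to Feng [3] and Chen and Huo [4] in the present setting. It says that $X$ is the only solution of (1) when

$$
\text{any } 2k-r+1 \text{ columns of } A \text{ are linearly independent.} \tag{2}
$$

Davies and Eldar [5] showed that (2) cannot be weakened in a guarantee that is uniform over $X$. Compressive MUSIC [6] and subspace-augmented MUSIC [7] exploit the rank algorithmically: they estimate $k-r$ support indices greedily and find the others by a subspace test.

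Ye *et al.* [1, Theorem 3.1] replaced these two stages by a single criterion. Let the columns of $Q$ span the orthogonal complement of the range of $Y$. Under (2), the support of $X$ is the unique minimizer of $\operatorname{rank}(Q^*A_I)$ over index sets with $|I|\ge k$, and the minimum is $k-r$. This theorem is the foundation of their subspace-penalized sparse learning (SPL) method.

The goal of this paper is a simpler proof of that theorem. Section II reviews the existing argument and the earlier ideas that we use. Section III gives the complete new proof, which needs only the rank–nullity theorem and the extension of a linearly independent family. Section IV derives consequences and is not needed for the proof.

### A. Notation

We write $\mathbf x^i$ for row $i$ of $X$, and $\operatorname{supp}X=\{i:\mathbf x^i\ne0\}$. For $I\subset\{1,\dots,n\}$, the matrix $X^I$ consists of the rows of $X$ indexed by $I$, and $A_I$ consists of the columns of $A$ indexed by $I$. The matrix $E_I$ has as columns the unit vectors $\mathbf e_i\in\mathbb R^n$, $i\in I$, so that $A_I=AE_I$. Range, null space, adjoint and $j$-th largest singular value are denoted by $R(\cdot)$, $N(\cdot)$, $(\cdot)^*$ and $\sigma_j(\cdot)$. The columns of $Q$ form a basis of the noise subspace $R(Y)^\perp$, so $N(Q^*)=R(Y)$.

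The left restricted isometry constant $\delta_s^L(A)$ is the least $\delta\ge0$ such that $\|A\mathbf x\|^2\ge(1-\delta)\|\mathbf x\|^2$ for all $\mathbf x$ with at most $s$ nonzero entries. Thus $\delta_s^L(A)<1$ says exactly that $A$ annihilates no such vector other than zero. In this notation, (2) reads $\delta^L_{2k-r+1}(A)<1$.

## II. The Rank Criterion: A Review

### A. The Existing Proof

Let $S=\operatorname{supp}X$. The route taken in [1] requires three steps.

1. *Sets of size $k$.* For these, $\operatorname{rank}(Q^*A_I)=k-\dim(R(Y)\cap R(A_I))\ge k-r$. Equality holds for $I=S$, and any case of equality yields a solution $\tilde X$ of $A\tilde X=Y$ supported in $I$.

2. *Excluding a second solution.* For each $i\in S$, one selects $r$ independent rows of $X$ including row $i$. These give a vector $\mathbf w_i$ such that $X\mathbf w_i$ is $(k-r+1)$-sparse and nonzero at $i$. Comparison with $\tilde X\mathbf w_i$ shows that $i\in I$.

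3. *Larger sets.* Monotonicity of the rank gives the value of the minimum. Uniqueness needs one more remark, left implicit in [1]: a larger minimizer would contain a minimizer of size $k$ other than $S$.

Step 2 amounts to the $l_0$ uniqueness theorem. It can also be carried out by a dimension count on the union of the two supports, as in [4], [9], but Steps 1 and 3 then remain. The proof below replaces this chain by one direct lower bound. It has no equality case to analyze and no second solution.

### B. Role of the Augmented Matrix

The matrix $[Y\ \ A_I]$ is a standard tool of subspace methods [5]–[8], and two of its earlier uses are close to ours. Davies and Eldar [5, Sec. IV-C] complete $R(Y)$ to $R(A_S)$ with $k-r$ columns from the true support. Kim, Lee and Ye [8, Theorem 1] use a support count to turn a linear dependence in $[Y\ \ A_I]$ into one among sparse vectors. They then analyze that dependence for restricted sets $I$, assuming that the nonzero rows of $X$ are in general position.

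We use the same support count. The new step is to choose the columns to which it is applied by a basis extension inside an arbitrary competing set $I$, before multiplying by $A$. Independence then holds by construction, and no general position assumption is needed.

## III. Proof by Basis Extension

### A. Key Observation

The restriction of $Q^*$ to $R([Y\ \ A_I])$ has kernel $R(Y)$ and image $R(Q^*A_I)$. By the rank–nullity theorem, every index set $I$ satisfies

$$
r+\operatorname{rank}(Q^*A_I)=\operatorname{rank}[Y\ \ A_I]=\operatorname{rank}\big(A\,[X\ \ E_I]\big). \tag{3}
$$

To rule out $I$, it is therefore enough to find $k+1$ independent columns of $[X\ \ E_I]$ whose joint support is small enough for $A$ to keep them independent.

### B. Subspace Criterion

**Theorem 3.1** (Ye, Kim and Bresler [1]). *Let $A\in\mathbb R^{m\times n}$, and let $X\in\mathbb R^{n\times r}$ have support $S$ with $|S|=k$. Suppose that $Y=AX$ has linearly independent columns and that $\delta^L_{2k-r+1}(A)<1$. Then*

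$$
\min_{|I|\ge k}\operatorname{rank}(Q^*A_I)=k-r,
$$

*and $I=S$ is the only minimizer.*

*Proof:* The columns of $X$ are independent because those of $AX$ are. In particular $r\le k$, so $A_S$ has rank $k$. Since $R(Y)\subset R(A_S)$, identity (3) gives $\operatorname{rank}(Q^*A_S)=k-r$.

Now let $|I|\ge k$ and $I\ne S$. Then $\operatorname{rank}[X\ \ E_I]\ge k+1$. Indeed, either $|I|\ge k+1$, or $|I|=k$ and $X$ has a nonzero row outside $I$, hence a column outside $R(E_I)$.

We can therefore extend the $r$ columns of $X$ to $k+1$ independent columns $[X\ \ E_J]$, with $J\subset I$ and $|J|=k-r+1$. This matrix has at most $k+|J|=2k-r+1$ nonzero rows, so $A$ is injective on its range. By (3),

$$
r+\operatorname{rank}(Q^*A_I)\ \ge\ \operatorname{rank}\big(A\,[X\ \ E_J]\big)\ =\ k+1. \qquad\blacksquare
$$

The proof holds without change over $\mathbb C$.

## IV. Consequences of the Criterion

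The hypotheses of Theorem 3.1 remain in force throughout this section.

### A. The $l_0$ Problem

**Corollary 4.1.** *If $|K|=k$ and $R(Y)\subset R(A_K)$, then $K=S$. Consequently, $X$ is the only solution of (1).*

*Proof:* By (3), $\operatorname{rank}(Q^*A_K)\le k-r$, so $K=S$ by Theorem 3.1. If $AZ=Y$ and $\|Z\|_0\le k$, apply this to a set $K\supset\operatorname{supp}Z$ of size $k$. Then $Z$ is supported in $S$, and $Z=X$ because $A_S$ is injective. ∎

### B. The SPL Penalty

The SPL method replaces the rank by a Schatten-$p$ proxy. For $0<p\le1$ and a fixed weight $N>0$, which in [1] is the number of snapshots, its penalty is

$$
g_p(Z)=\inf_{\boldsymbol\gamma\ge0}\Big\{\sum_{i=1}^n\frac{\|\mathbf z^i\|^2}{\gamma_i}+N\sum_j\sigma_j^p\big(Q^*A\Gamma^{1/2}\big)\Big\},\qquad \Gamma=\operatorname{diag}(\boldsymbol\gamma). \tag{4}
$$

Here $0/0=0$, and $a/0=\infty$ for $a>0$. In [1], the behavior of the global minimizers as $p\to0$ is inferred from the pointwise limit of the proxy. The following statement makes that conclusion precise.

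**Corollary 4.2.** *Let $\theta=\frac{k-r+1/2}{k-r+1}<1$. There are constants $C,p_0>0$, depending only on $A$, $X$, $Q$ and $N$, such that for $0<p<p_0$, every $Z$ with $AZ=Y$ and $g_p(Z)\le g_p(X)$ satisfies*

$$
\|Z-X\|_F\le C\,\theta^{1/p}.
$$

*In particular, any family of global minimizers of $g_p$ subject to $AZ=Y$ converges to $X$ as $p\to0$.*

*Proof:* If $n=k$, then $A$ is injective and $Z=X$, so assume $n>k$. Taking $\gamma_i=1/p$ on $S$ and $\gamma_i=0$ elsewhere gives

$$
g_p(X)\le p\|X\|_F^2+Np^{-p/2}\sum_{j=1}^{k-r}\sigma_j^p(Q^*A_S).
$$

The right side tends to $N(k-r)$ as $p\to0$. Put $M=N(k-r+\tfrac12)$. For all small $p$ we have $g_p(Z)\le g_p(X)<M$, so we may fix $\boldsymbol\gamma$ for which the expression in braces in (4) is less than $M$.

Let $I$ index $k+1$ rows of $Z$ of largest norm, and let $t$ be the smallest of these norms. The first term of (4) gives $\gamma_i\ge t^2/M$ for $i\in I$, and hence

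$$
Q^*A\Gamma A^*Q\ \succeq\ (t^2/M)\,Q^*A_IA_I^*Q .
$$

By Theorem 3.1, $c=\min_{|L|=k+1}\sigma_{k-r+1}(Q^*A_L)$ is positive. The second term of (4) now gives $N(k-r+1)(ct/\sqrt M)^p<M$, so

$$
t\le c^{-1}\sqrt M\,\theta^{1/p}. \tag{5}
$$

Let $K\subset I$ index $k$ rows of largest norm. All other rows have norm at most $t$, so

$$
\|Y-A_KZ^K\|_F\le\sigma_1(A)\sqrt n\,t. \tag{6}
$$

By Corollary 4.1, $\min_W\|Y-A_LW\|_F>0$ for each of the finitely many sets $L\ne S$ of size $k$. Thus (5) and (6) force $K=S$ for all $p$ below a threshold independent of $Z$. The left side of (6) is then $\|A_S(X^S-Z^S)\|_F$. Adding the contribution of the rows outside $S$, we obtain

$$
\|Z-X\|_F\le\Big(1+\frac{\sigma_1(A)}{\sigma_k(A_S)}\Big)\sqrt n\,t .
$$

Together with (5), this proves the claim. ∎

## V. Conclusion

The rank criterion of Ye, Kim and Bresler follows from one basis extension. The proof also explains the order $2k-r+1$ in the hypothesis: the signal occupies $k$ rows, and raising its rank from $r$ to $k+1$ with unit vectors takes at most $k-r+1$ more. Our results concern noiseless data and global minimizers. They do not address the convergence or the noise robustness of the SPL iteration.
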